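# Approximating Exact Significance Levels for $m\times n$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $T^\circ$ be an $m\times n$ table of nonnegative integers with total $N$, and let $p$ be its significance level in Fisher's exact test of independence. The number $p$ is often exponentially small, and we consider the problem of computing it to within a factor $1\pm\epsilon$. We give a Markov chain Monte Carlo algorithm that runs in time polynomial in $N$, $1/\epsilon$ and $1/q$, where $q$ is the fraction of tables with the same margins that are at least as extreme as $T^\circ$. Thus, for all dimensions and all margins, the test takes polynomial time on all but an inverse polynomial fraction of the tables. The problem is NP-hard when $q$ may be exponentially small. The same method approximates the significance level of the Diaconis–Efron volume test. In contrast, the exact level of Pearson's test is NP-hard to approximate even when half of all tables are at least as extreme as the observed one.

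## 1. INTRODUCTION

Fix vectors $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ of positive integers, each with sum $N$. Write $\Sigma$ for the set of *tables*, that is, nonnegative integer arrays with row sums $r$ and column sums $c$. Statisticians generate random tables in order to learn how unusual an observed table $T^\circ\in\Sigma$ is. Sampling answers this question only up to an additive error, whereas the answer is typically exponentially small in $N$ when the two attributes are dependent. The subject of this paper is how to obtain the answer with small *relative* error, in time polynomial in the sample size $N$.

Two null hypotheses are in use. If the attributes are independent, the table has the distribution
$$\mu(T)=\frac{\prod_i r_i!\,\prod_j c_j!}{N!\,\prod_{i,j}T_{ij}!},$$
which is sampled by permuting the column labels of the $N$ subjects at random. Fisher's exact test, as extended to $m\times n$ tables by Freeman and Halton [7], reports
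$$p=\mu\{T:\mu(T)\le\mu(T^\circ)\}.$$
Pearson's exact test orders the tables instead by
$$\chi^2(T)=\sum_{i,j}\frac{(T_{ij}-E_{ij})^2}{E_{ij}},\qquad E_{ij}=\frac{r_ic_j}{N}.$$
The second null hypothesis is the uniform distribution $\omega$ on $\Sigma$. When independence has been rejected, the volume test of Diaconis and Efron [5] reports $\omega\{\chi^2\le t\}$ at the observed value $t$.

We show that the uniform hypothesis governs the cost of Fisher's test. Put
$$q=\omega\{T:\mu(T)\le\mu(T^\circ)\}.$$
Our main result, Theorem 1, approximates $p$ to within a factor $1\pm\epsilon$ in time polynomial in $N$, $1/\epsilon$ and $1/q$. Nothing is assumed about the dimensions or the margins.

Direct simulation needs about $1/p$ samples, and the difference between $p$ and $q$ is usually enormous. For example, if $m=n=2$, all margins are $N/2$ and $T^\circ_{11}=3N/8$, then $p=e^{-\Theta(N)}$ while $q\ge\frac12$. For any margins, the tables with $q<\delta$ make up less than a fraction $\delta$ of $\Sigma$. Moreover, $q\ge\frac12$ for every sufficiently dense table with comparable margins and moderate association (Corollary 1). Figure 1 lists our results. In it, $d=(m-1)(n-1)$ and $E_*=\min E_{ij}$.

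| Null hypothesis | Tables ordered by $\mu$ | Tables ordered by $\chi^2$ |
|---|---|---|
| Independence | Polynomial if $q\ge N^{-O(1)}$ (Theorem 1); NP-hard if only $q\ge e^{-N^a}$ (Theorem 3) | NP-hard even if the tail contains half of $\Sigma$ (Theorem 4) |
| Uniform | Polynomial if $p\le\frac12$ (Theorem 2) | Polynomial if $t\ge d/E_*$ (Theorem 2) |

**Fig. 1.** The complexity of approximating significance levels with small relative error.

The algorithm uses the familiar walk that adds $\pm1$ at the four corners of a rectangle, with a Metropolis filter [6]. We deform $\mu$ towards $\omega$ until the tail ceases to be rare, and then correct by importance sampling. The danger is that the deformed distribution may put its mass on both sides of the threshold and almost none near it. The correction would then have exponentially large relative variance. We exclude this by an isoperimetric inequality that holds along the whole deformation.

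In earlier work, Hernek [9] proved that the walk mixes rapidly on tables with two rows, with the volume test as motivation. The standard exact method for $p$ is the network algorithm of Mehta and Patel [12]; see [1] for a survey and [17] for recent methods. We know of no earlier polynomial time relative approximation, for either test, when both dimensions grow. Uniform sampling and approximate counting for arbitrary margins were achieved recently by OpenAI [13, 14], and Chen and Liu [4, Corollary C.21] approximate the total weight of the tables under log-concave cell weights. Such totals give Chernoff upper bounds on a tail probability, but do not by themselves give matching lower bounds.

Several ideas below are borrowed. Sections 3.1 and 3.2 adapt the transport argument of [13] to weighted tables. The softened weights, the quadratic form with one positive eigenvalue (compare [2]), the telescoping and the repair step all come from there. Tilting a distribution to reach a rare class goes back at least to Jerrum and Sinclair [10]. Tilting to the median and counting boundary edges was used for the knapsack problem in [3, 16], where the underlying distribution is a product measure.

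## 2. THE MARKOV CHAIN

We assume throughout that $m,n\ge2$ and $N\ge5$. Note that $m,n\le N$. A *move* is specified by rows $i<k$ and columns $j\ne l$. It subtracts one from cells $(i,j)$ and $(k,l)$ and adds one to cells $(i,l)$ and $(k,j)$. There are $D\le N^4$ moves. We write $T\sim T'$ if two tables differ by a move.

Given a positive distribution $\pi$ on $\Sigma$, the chain takes a step from $T$ as follows.

1. With probability $\frac12$, stay at $T$.
2. Otherwise apply a uniformly chosen move to obtain $T'$. If $T'$ is nonnegative, go to $T'$ with probability $\min\{1,\pi(T')/\pi(T)\}$. In all other cases stay at $T$.

The transition matrix $P$ satisfies $\pi(T)P(T,T')=\min\{\pi(T),\pi(T')\}/(2D)$ for $T\sim T'$. It is therefore reversible with respect to $\pi$, and its eigenvalues are nonnegative by step 1.

Define the boundary of $S\subseteq\Sigma$ by
$$B(S)=\sum_{T\in S,\ T'\notin S,\ T\sim T'}\min\{\pi(T),\pi(T')\}.$$
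For $K\ge1$, we say that $\pi$ is *$K$-expanding* if every $S$ satisfies
$$B(S)\ge\left(\frac{\pi(S)(1-\pi(S))}{N}\right)^{K}.$$
As with the $s$-conductance of Lovász and Simonovits [11], this gives convergence from a warm start.

**Lemma 1.** *If $\pi$ is $K$-expanding and $\nu\le3\pi$ is a probability distribution, then the total variation distance between $\nu P^\tau$ and $\pi$ is at most $2(4N^{2K+8}/\tau)^{1/(4K)}$.*

*Proof.* Let $g:\Sigma\to[0,1]$ and $S_a=\{g>a\}$. For independent $X,X'$ with distribution $\pi$,
$$\operatorname{Var}g\le\tfrac12\mathrm E|g(X)-g(X')|=\int_0^1\pi(S_a)(1-\pi(S_a))\,da.$$
By the inequalities of Jensen and Cauchy–Schwarz,
$$(\operatorname{Var}g)^K\le N^K\int_0^1B(S_a)\,da\le2DN^K\langle g,(I-P)g\rangle_\pi^{1/2}.$$
Apply this to $g_k=\nu P^k/(3\pi)=P^kg_0$. Since the eigenvalues of $P$ are nonnegative,
$$\operatorname{Var}g_k-\operatorname{Var}g_{k+1}\ge\langle g_k,(I-P)g_k\rangle_\pi\ge\frac{(\operatorname{Var}g_k)^{2K}}{4N^{2K+8}}.$$
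The variances decrease, so summing over $k<\tau$ gives $\tau(\operatorname{Var}g_\tau)^{2K}\le4N^{2K+8}$. The total variation distance is at most $\frac32(\operatorname{Var}g_\tau)^{1/2}$. ∎

## 3. BOUNDING THE BOUNDARY

In this section we prove that the distributions we need are $K$-expanding for an absolute constant $K$. The proof passes through arrays whose margins are slightly wrong.

An *array* is an element $x$ of $\{0,\dots,N\}^{m\times n}$. Let $V$ be the set of $m+n$ *lines* (rows and columns), and let $\mathbf e_u$, $u\in V$, be the unit vectors of $\mathbb R^V$. The *defect* $\partial x\in\mathbb Z^V$ has coordinate $\sum_jx_{ij}-r_i$ at row $i$ and $c_j-\sum_ix_{ij}$ at column $j$. For a cell $\alpha=(i,j)$, let $x+\alpha$ be $x$ with one added in that cell, so that $\partial(x+\alpha)=\partial x+\mathbf e_i-\mathbf e_j$.

Let $\Sigma^*\supseteq\Sigma$ be the set of arrays with $\partial x=\mathbf e_u-\mathbf e_v$ for some lines $u,v$, possibly equal. Any nonnegative integer matrix with such a defect has entries at most $N$ and total between $N-1$ and $N+1$.

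Give each cell $\alpha$ a positive log-concave sequence $w_\alpha(0),\dots,w_\alpha(N)$. Put $W(x)=\prod_\alpha w_\alpha(x_\alpha)$ and $\pi(x)=W(x)/W(\Sigma)$, where the weight of a set is the sum of the weights of its members. Thus $\pi$ is defined on all arrays and is a probability distribution on $\Sigma$.

### 3.1. The Transport Inequality

In this subsection we assume that, for some $0<\kappa<1$,
$$w_\alpha(k-1)\,w_\alpha(k+1)\le(1-\kappa)\,w_\alpha(k)^2\qquad(0<k<N).\tag{1}$$
Fix $0<\zeta<1$ and a real function $f$ on arrays. For $b\in\mathbb Z^V$, put
$$G(x,b)=W(x)\,\zeta^{\|\partial x-b\|_1}>0.$$
If $\alpha=(i,j)$ and $x_\alpha=k<N$, then
$$\frac{G(x+\alpha,\,b+\mathbf e_i)}{w_\alpha(k+1)}=\frac{G(x,\,b+\mathbf e_j)}{w_\alpha(k)}.\tag{2}$$

Order the cells. A *prefix* $\sigma$ assigns values to an initial segment of them. We write $x\supseteq\sigma$ if $x$ takes these values, and $\sigma k$ for the prefix that also gives the next cell the value $k$. Let
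$$Z_\sigma(b)=\sum_{x\supseteq\sigma}G(x,b),\qquad F_\sigma(b)=\sum_{x\supseteq\sigma}G(x,b)f(x).$$

Now fix a line $v$. A vector $a\in\mathbb R^V$ is *balanced* at $\sigma$ if $\sum_ua_uZ_\sigma(\mathbf e_u-\mathbf e_v)=0$. For $o\in V$, define
$$\begin{aligned}
L_\sigma(a)&=\sum_ua_uF_\sigma(\mathbf e_u-\mathbf e_v),\\
\Psi^o_\sigma(a)&=-\sum_{u,u'}a_ua_{u'}Z_\sigma(\mathbf e_u+\mathbf e_{u'}-\mathbf e_v-\mathbf e_o),\\
Q_\sigma&=\sum_{\alpha=(i,j)}\ \sum_{x\supseteq\sigma,\ x_\alpha<N}G(x+\alpha,\mathbf e_i-\mathbf e_v)\,\bigl(f(x+\alpha)-f(x)\bigr)^2,
\end{aligned}$$
where $\alpha$ runs over the cells not assigned by $\sigma$.

**Lemma 2.** *If $a$ is balanced at $\sigma$, then $\Psi^o_\sigma(a)\ge0$ for every $o$, and*
$$\kappa\,L_\sigma(a)^2\le Q_\sigma\sum_o\Psi^o_\sigma(a).$$

*Proof.* We use induction on the number of unassigned cells. Suppose first that $\sigma$ is a whole array $x$. Then $L_\sigma(a)=0$ by balance. Let
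$$M_{uu'}=G(x,\mathbf e_u+\mathbf e_{u'}-\mathbf e_v-\mathbf e_o),\qquad b=\partial x+\mathbf e_v+\mathbf e_o,\qquad \rho_u=\zeta^{|b_u-1|-|b_u|}.$$
The entry $M_{uu'}$ equals $W(x)\zeta^{\|b\|_1}\rho_u\rho_{u'}$ when $u\ne u'$. By convexity of the absolute value, it is at most this when $u=u'$. Hence the quadratic form $M$ is nonpositive on the hyperplane $\rho^\perp$, and cannot be positive definite on a plane. Now $M_{oo}>0$, and balance says that $(Ma)_o=0$. It follows that $a^{\mathsf T}Ma\le0$, which is $\Psi_\sigma^o(a)\ge0$.

For the inductive step, let $\alpha=(i,j)$ be the next cell and write $w_k=w_\alpha(k)$. For $0\le k<N$, equation (2) lets us define
$$y_k=\frac{Z_{\sigma k}(\mathbf e_j-\mathbf e_v)}{w_k}=\frac{Z_{\sigma(k+1)}(\mathbf e_i-\mathbf e_v)}{w_{k+1}},\qquad h_k=-\frac1{y_k}\sum_{l\le k}\sum_ua_uZ_{\sigma l}(\mathbf e_u-\mathbf e_v).$$
Set $h_{-1}=h_N=0$; terms containing these are omitted below. By the choice of $h_k$ and the balance of $a$, the vector
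$$a^k=a+\frac{h_k\mathbf e_j-h_{k-1}\mathbf e_i}{w_k}$$
is balanced at $\sigma k$ for each $0\le k\le N$.

We first compute $X^o=\Psi^o_\sigma(a)-\sum_k\Psi^o_{\sigma k}(a^k)$. Let $b=-\mathbf e_v-\mathbf e_o$. On expanding, the terms quadratic in $a$ cancel. The coefficient of $2a_uh_k$ is
$$\frac{Z_{\sigma k}(b+\mathbf e_u+\mathbf e_j)}{w_k}-\frac{Z_{\sigma(k+1)}(b+\mathbf e_u+\mathbf e_i)}{w_{k+1}},$$
which is zero by (2). Put $Y_k=Z_{\sigma k}(b+\mathbf e_i+\mathbf e_j)/w_k$. Again by (2), $Z_{\sigma k}(b+2\mathbf e_j)=w_kY_{k+1}$ for $k<N$, and $Z_{\sigma k}(b+2\mathbf e_i)=w_kY_{k-1}$ for $k>0$. Collecting the remaining terms, we get
$$X^o=\sum_{k=0}^NY_k\left(\frac{h_{k-1}^2}{w_{k-1}}-\frac{2h_{k-1}h_k}{w_k}+\frac{h_k^2}{w_{k+1}}\right)\ge\kappa\sum_{k<N}\frac{Y_kh_k^2}{w_{k+1}}.\tag{3}$$
For $0<k<N$, the bound on the bracket follows from (1) by minimizing over $h_{k-1}$. For $k=0$ and $k=N$ it is immediate. Thus $X^o\ge0$, and $\Psi^o_\sigma(a)\ge0$ by induction.

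Next let $J=L_\sigma(a)-\sum_kL_{\sigma k}(a^k)$. By (2),
$$J=\sum_{k<N}\frac{h_k}{w_{k+1}}\sum_{x\supseteq\sigma k}G(x+\alpha,\mathbf e_i-\mathbf e_v)\bigl(f(x+\alpha)-f(x)\bigr).$$
Let $Q'=Q_\sigma-\sum_kQ_{\sigma k}$ be the contribution of the cell $\alpha$ to $Q_\sigma$. Cauchy–Schwarz gives $J^2\le Q'\sum_{k<N}y_kh_k^2/w_{k+1}$. When $o=i$ we have $Y_k=y_k$, so (3) gives $\kappa J^2\le Q'X^i$. By induction and Cauchy–Schwarz,
$$\sqrt\kappa\,|L_\sigma(a)|\le\sqrt{Q'X^i}+\sum_k\Bigl(Q_{\sigma k}\sum_o\Psi^o_{\sigma k}(a^k)\Bigr)^{1/2}\le\Bigl(Q_\sigma\sum_o\Psi^o_\sigma(a)\Bigr)^{1/2}.\qquad∎$$

### 3.2. The Analysis

We now drop assumption (1). For $A\subseteq\Sigma^*$, call $(x,x+\alpha)$ a *cut pair* if both arrays are in $\Sigma^*$ and exactly one is in $A$. Let $\Delta(A)$ be the sum of $\pi(x+\alpha)$ over all cut pairs.

**Lemma 3.** *Let $A\subseteq\Sigma^*$, $S=A\cap\Sigma$ and $s=\pi(S)(1-\pi(S))$. Then $s^2\le N^{13}\pi(\Sigma^*)\Delta(A)$.*

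*Proof.* Suppose first that (1) holds. Let $f$ be the indicator of $A$, and put $f_\sigma=F_\sigma(0)/Z_\sigma(0)$. Consider a prefix $\sigma$ with next cell $\alpha=(i,j)$, and write $z_k=Z_{\sigma k}(0)$ and $w_k=w_\alpha(k)$. Take $v=i$. For $k<N$, let
$$z'=Z_{\sigma k}(\mathbf e_j-\mathbf e_i)=\frac{z_{k+1}w_k}{w_{k+1}},\qquad a=\frac{\mathbf e_i}{z_k}-\frac{\mathbf e_j}{z'}.$$
The vector $a$ is balanced at $\sigma k$. We use both conclusions of Lemma 2.

First, if $0<k<N$, then $Z_{\sigma k}(\mathbf e_i-\mathbf e_j)=z_{k-1}w_k/w_{k-1}$ by (2), and so
$$0\le\Psi^j_{\sigma k}(a)=\frac1{z'}-\frac{z_{k-1}w_k}{w_{k-1}z_k^2}.$$
Since $(w_k)$ is log-concave, so is $(z_k)$. Consequently, for each $k<N$, the smaller of $\sum_{l\le k}z_l$ and $\sum_{l>k}z_l$ is at most $N\min\{z_k,z_{k+1}\}$. Hence
$$\sum_kz_k|f_{\sigma k}-f_\sigma|\le\frac{\sum_{k,l}z_kz_l|f_{\sigma k}-f_{\sigma l}|}{\sum_lz_l}\le2N\sum_{k<N}\min\{z_k,z_{k+1}\}\,|f_{\sigma(k+1)}-f_{\sigma k}|.\tag{4}$$

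Second, for any prefix $\sigma'$ put $U_{\sigma'}=\sum_oZ_{\sigma'}(\mathbf e_i-\mathbf e_o)$. Dropping the two negative terms of $\Psi^o$ and using (2), we find
$$\sum_o\Psi^o_{\sigma k}(a)\le\frac{2U_{\sigma(k+1)}}{z_kz_{k+1}}.$$
Also $L_{\sigma k}(a)=f_{\sigma k}-f'$, where $f'=z_{k+1}^{-1}\sum_{x\supseteq\sigma k}G(x+\alpha,0)f(x)$. Lemma 2 gives
$$\min\{z_k,z_{k+1}\}\,|f_{\sigma k}-f'|\le\bigl(2U_{\sigma(k+1)}Q_{\sigma k}/\kappa\bigr)^{1/2}.$$
Since $z_{k+1}\le U_{\sigma(k+1)}$, Cauchy–Schwarz gives
$$z_{k+1}|f_{\sigma(k+1)}-f'|\le\bigl(U_{\sigma(k+1)}Q'_k\bigr)^{1/2},\qquad Q'_k=\sum_{x\supseteq\sigma k}G(x+\alpha,0)\bigl(f(x+\alpha)-f(x)\bigr)^2.$$
We have $\sum_{k<N}(Q_{\sigma k}+Q'_k)\le Q_\sigma$ and $\sum_{k<N}U_{\sigma(k+1)}\le U_\sigma$. Thus (4) is at most $2N(3U_\sigma Q_\sigma/\kappa)^{1/2}$. Summing over the prefixes $\sigma$ of a given length, we obtain
$$\sum_\sigma\sum_kZ_{\sigma k}(0)\,|f_{\sigma k}-f_\sigma|\le2N\bigl(3U_\emptyset Q_\emptyset/\kappa\bigr)^{1/2}.\tag{5}$$

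By the triangle inequality, $\sum_xG(x,0)|f(x)-f_\emptyset|$ is at most the sum of the left sides of (5) over the $mn\le N^2$ lengths. Let $\zeta\to0$. Then $\sum_xG(x,0)|f(x)-f_\emptyset|$ tends to $2sW(\Sigma)$. For every choice of $v=i$, the limit of $U_\emptyset$ is at most $W(\Sigma^*)$, and the limit of $Q_\emptyset$ is at most $W(\Sigma)\Delta(A)$. Therefore
$$s^2\le3N^6\pi(\Sigma^*)\Delta(A)/\kappa.$$

For general log-concave weights, multiply each $w_\alpha(k)$ by $\exp(-k^2/(N+1)^2)$. The new weights satisfy (1) with $\kappa=(N+1)^{-2}$. On $\Sigma^*$, the function $W$ changes by a factor in $[1/e,1]$, so $\pi$ changes by a factor in $[1/e,e]$. The lemma follows because $3e^6N^6(N+1)^2\le N^{13}$ for $N\ge5$. ∎

To return from $\Sigma^*$ to $\Sigma$, we need small changes to have a bounded effect on the weight of a typical array. Call $W$ *$C$-regular* if for every real $R\ge N$ there is a set $\mathcal B\subseteq\Sigma^*$ with $W(\mathcal B)\le W(\Sigma^*)/R$ such that
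$$W(T)\ge R^{-C}W(x)\quad\text{whenever } x\in\Sigma^*\setminus\mathcal B,\ T\in\Sigma,\ \|T-x\|_1\le15.$$

**Lemma 4.** *If $W$ is $C$-regular, then $\pi$ is $K$-expanding, where $K$ depends only on $C$.*

*Proof.* Every $x\in\Sigma^*$ has a *repair* $\bar x\in\Sigma$ with $\|\bar x-x\|_1\le3$. If $x\in\Sigma$, take $\bar x=x$. Otherwise there are three cases.

1. One row is over and another is short. Transfer a unit between them within a column. Two columns are treated in the same way.
2. Row $i$ and column $j$ are both short. Add one to cell $(i,j)$.
3. Row $i$ and column $j$ are both over. If $x_{ij}>0$, subtract one there. If not, subtract one from positive cells $(i,l)$ and $(k,j)$, and add one to $(k,l)$.

At most $(2mn+1)^\ell\le N^{3\ell}$ arrays lie within distance $\ell$ of a given one. Taking $R=N$ and repairing the arrays outside $\mathcal B$ therefore gives $\pi(\Sigma^*)\le2N^{C+9}\le N^{C+10}$.

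Now let $S\subseteq\Sigma$ have $s=\pi(S)(1-\pi(S))>0$, and put $A=\{x\in\Sigma^*:\bar x\in S\}$. By Lemma 3, $\Delta(A)\ge s^2N^{-C-23}$. Take $R=N^{2C+36}/s^2$. The cut pairs $(x,y)$ with $y\in\mathcal B$ contribute at most $N^2\pi(\mathcal B)\le s^2N^{-C-24}$, which is less than half of $\Delta(A)$.

Consider any other cut pair $(x,y)$. Exactly one of $\bar x,\bar y$ is in $S$. Their distance is even and at most 7, so it is at most 6. For any distinct tables $X,X'$, we can find cells with $X_{ij}>X'_{ij}$, then $X_{il}<X'_{il}$, then $X_{kl}>X'_{kl}$. The corresponding move brings $X$ closer to $X'$ by at least 2. Thus at most three moves lead from $\bar y$ to $\bar x$.

One of these moves joins a table $T\in S$ to a table $T'\notin S$. Both are within distance 15 of $y$, so $\pi(y)\le R^C\min\{\pi(T),\pi(T')\}$. Each pair $T,T'$ arises from at most $N^{47}$ cut pairs. Hence
$$B(S)\ge\frac{s^2N^{-C-23}}{2N^{47}R^C},$$
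and we may take $K=2C^2+37C+71$. ∎

### 3.3. Two Families of Weights

**Lemma 5.** *There is an absolute constant $K$ such that, for all margins, the following distributions are $K$-expanding:*

*(a) $\pi(T)\propto\prod_{i,j}(T_{ij}!)^{-\beta}$, for $0\le\beta\le1$;*

*(b) $\pi(T)\propto\exp(-\beta\chi^2(T))$, for $0\le\beta\le8E_*\ln N$.*

*Proof.* In both cases the cell weights are log-concave, so it suffices to check regularity. In (a), consecutive weights differ by a factor of at most $N$, and we take $C=15$ and $\mathcal B=\emptyset$.

In (b), let $\mathcal B$ consist of the $x\in\Sigma^*$ for which some move gives a nonnegative array of weight greater than $N^4R\,W(x)$. Each move is injective and preserves the defect, so $W(\mathcal B)\le W(\Sigma^*)/R$. Fix $x\in\Sigma^*\setminus\mathcal B$ and put
$$\gamma=\frac{\beta}{E_*},\qquad g_{ij}=\frac{2\beta(x_{ij}-E_{ij})}{E_{ij}},\qquad\Gamma=\max_{i,j}|g_{ij}|,\qquad\lambda=\ln(N^4R)+4\gamma.$$
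For any array $x+y$,
$$\ln\frac{W(x+y)}{W(x)}\ge-\sum g_{ij}y_{ij}-\gamma\sum y_{ij}^2.\tag{6}$$
Both $\gamma$ and $\lambda$ are $O(\ln R)$, so it remains to show that $\Gamma=O(\lambda+\gamma)$.

Since $x\notin\mathcal B$, inequality (6) gives
$$g_{ij}+g_{kl}-g_{il}-g_{kj}\le\lambda\qquad\text{whenever }x_{ij},x_{kl}>0.\tag{7}$$
(The left side is zero if $i=k$ or $j=l$.) Let $r',c',N'$ be the margins and the total of $x$. We have $\sum_lc_lg_{il}=2\beta N(r_i'-r_i)/r_i$, and $E_*$ is at most every margin. Together with the same identity for columns, this gives
$$\Bigl|\sum_lc_lg_{il}\Bigr|\le2\gamma N,\qquad\Bigl|\sum_kr_kg_{kj}\Bigr|\le2\gamma N.\tag{8}$$
Also $\sum x_{kl}g_{kl}\ge\sum E_{kl}g_{kl}=2\beta(N'-N)\ge-2\gamma N$.

Suppose $x_{ij}>0$. Multiply (7) by $x_{kl}$ and sum over $k,l$. Since $\|r'-r\|_1+\|c'-c\|_1\le2$, we get
$$N'g_{ij}\le N'\lambda+2\gamma N+\sum_lc'_lg_{il}+\sum_kr'_kg_{kj}\le N'\lambda+6\gamma N+2\Gamma.$$
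As $N'\ge N-1\ge4$, it follows that $g_{ij}\le\lambda+8\gamma+\Gamma/2$. This also holds when $x_{ij}=0$, for then $g_{ij}=-2\beta$.

Now suppose $g_{ij}<-2\gamma$. By (8), there are $k$ and $l$ with $g_{il},g_{kj}\ge-2\gamma$. These two numbers exceed $g_{ij}\ge-2\beta$, so $x_{il},x_{kj}>0$. Applying (7) to these two cells gives $-g_{ij}\le\lambda+4\gamma+g_{kl}$. Altogether $\Gamma\le2\lambda+12\gamma+\Gamma/2$, that is, $\Gamma\le4\lambda+24\gamma$. ∎

## 4. ESTIMATING SIGNIFICANCE LEVELS

### 4.1. The Algorithm

Let $\nu$ be $\mu$ or $\omega$. In both cases $\nu(T')\le N^2\nu(T)$ whenever $T\sim T'$. Given a statistic $H$ on $\Sigma$, define
$$\pi_\theta(T)=\frac{\nu(T)e^{\theta H(T)}}{\mathcal Z(\theta)}\qquad(0\le\theta\le1),$$
where $\mathcal Z(\theta)$ is the normalizing constant. We wish to estimate $\nu(S)$ for a tail $S=\{H\ge t\}$.

In our applications, membership in $S$ is decided exactly by rational arithmetic. All other real quantities are computed to polynomially many bits, which has a negligible effect on the output.

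**Lemma 6.** *Fix $K$. Suppose that $|H|\le N^K$, that $\nu$ can be sampled to total variation distance $\eta$ in time polynomial in $N$ and $1/\eta$, and that every $\pi_\theta$ is $K$-expanding. For $0<\epsilon,\delta<1$, there is an algorithm, polynomial in $N$, $1/\epsilon$ and $1/\delta$, that with probability at least $\frac34$ either returns $\nu(S)$ to within a factor $1\pm\epsilon$ or correctly reports that $\pi_1(S)<\delta$.*

*Proof.* After adding a constant to $H$ and $t$, we may assume $0\le H\le\ell$, where $\ell$ is a polynomially bounded integer. Put $\theta_k=k/\ell$. The ratio $\pi_{\theta_{k+1}}/\pi_{\theta_k}$ lies in $[1/e,e]$.

To sample $\pi_{\theta_k}$, draw a table from $\nu$ and run the chains for $\pi_{\theta_1},\dots,\pi_{\theta_k}$ in turn. The total variation errors of the stages add, so by Lemma 1 any inverse polynomial accuracy is reached in polynomial time. We use polynomially many samples. At a cost of $\frac18$ in the probability of success, we may therefore treat them as exact.

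Estimate each $\pi_{\theta_k}(S)$ with additive error $\delta/24$. If every estimate is below $\delta/8$, report that $\pi_1(S)<\delta$. Otherwise let $k$ be the first index whose estimate is at least $\delta/8$, and put $\theta=\theta_k$. Then $\pi_\theta(S)\ge\delta/12$. If $k>0$, then also $\pi_\theta(S)\le e\,\pi_{\theta_{k-1}}(S)\le e\delta/6<\frac12$.

Let $Y(T)=e^{-\theta(H(T)-t)}$ for $T\in S$, and $Y(T)=0$ otherwise. Then $0\le Y\le1$, and
$$\nu(S)=e^{-\theta t}\,\mathrm E_{\pi_\theta}[Y]\,\prod_{l<k}\mathrm E_{\pi_{\theta_l}}\bigl[e^{H/\ell}\bigr],\tag{9}$$
because the product equals $\mathcal Z(\theta)$.

The key point is that $\mathrm E_{\pi_\theta}[Y]$ is not small. If $k=0$, it equals $\pi_0(S)\ge\delta/12$. Suppose $k>0$, and let $T\sim T'$ with $T\in S$ and $T'\notin S$. Since $H(T')<t$,
$$\pi_\theta(T')\le\frac{N^2\nu(T)e^{\theta t}}{\mathcal Z(\theta)}=N^2\pi_\theta(T)Y(T).$$
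Each $T$ has at most $N^4$ neighbors. Summing over the boundary of $S$, we obtain
$$\mathrm E_{\pi_\theta}[Y]\ge N^{-6}B(S)\ge N^{-6}\left(\frac{\delta}{24N}\right)^K.$$

Thus each expectation in (9) is that of a variable in $[0,e]$ whose mean is at least an inverse polynomial. By Hoeffding's inequality, polynomially many samples estimate each of them with relative error $\epsilon/(4(\ell+1))$, and all our estimates succeed together with probability at least $\frac78$. We return the resulting value of (9). ∎

### 4.2. Fisher's Test

Lemmas 5 and 6 now give the main result.

**Theorem 1.** *There is a randomized algorithm that takes any table $T^\circ$ with total $N$ and any $0<\epsilon,\delta<1$, and runs in time polynomial in $N$, $1/\epsilon$ and $1/\delta$. With probability at least $\frac34$, it either returns the level $p$ of Fisher's exact test to within a factor $1\pm\epsilon$ or correctly reports that $q<\delta$. For every choice of margins, fewer than $\delta|\Sigma|$ tables have $q<\delta$.*

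*Proof.* Take $\nu=\mu$, $H(T)=\sum\ln T_{ij}!$ and $t=H(T^\circ)$. Then $0\le H\le N\ln N$ and $\nu(S)=p$. The distribution $\pi_\theta$ is that of Lemma 5(a) with $\beta=1-\theta$. In particular $\pi_1=\omega$ and $\pi_1(S)=q$, so Lemma 6 applies.

The tables with $q<\delta$, if there are any, all lie in the tail of the most probable one among them. That tail has fewer than $\delta|\Sigma|$ members. ∎

We next give a condition for $q\ge\frac12$ that can be read off the data. We use a standard rounding fact. The real arrays with margins $r,c$ and $\lfloor E_{ij}\rfloor\le x_{ij}\le\lceil E_{ij}\rceil$ form a polytope whose vertices are integral, by total unimodularity. Hence $(E_{ij})$ is the mean of a random table obeying these bounds. Each entry of that table has variance at most $\frac14$. So there is a table $T^*$ with
$$T^*_{ij}\ge\lfloor E_*\rfloor\ \text{ for all }i,j,\qquad\chi^2(T^*)\le\frac{mn}{4E_*}.\tag{10}$$

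**Corollary 1.** *For every $a>0$ there is an $\eta>0$ with the following property. If $E_*\ge aN/(mn)$, $mn\le\eta N$ and $\chi^2(T^\circ)\le\eta N$, then $q\ge\frac12$. For all such tables, $p$ can be approximated in time polynomial in $N$ and $1/\epsilon$.*

*Proof.* Let $\rho=N/(mn)\ge1/\eta$, and let $I(T)=\sum T_{ij}\ln(T_{ij}/E_{ij})$, which is at most $\chi^2(T)$. We have $0\le\ln k!-(k\ln k-k)\le1+\ln(1+k)$, and $\sum T_{ij}\ln E_{ij}$ is constant on $\Sigma$. So $\mu(T)>\mu(T^\circ)$ implies
$$I(T)\le\chi^2(T^\circ)+mn\bigl(1+\ln(1+\rho)\bigr).$$
By Pinsker's inequality, such a $T$ satisfies $\sum|T_{ij}-E_{ij}|\le\xi N$, where $\xi=\xi(\eta)\to0$ as $\eta\to0$.

A table is determined by its upper left $(m-1)\times(n-1)$ block. The unit cubes centered at the blocks of these tables lie in an $\ell_1$ ball of radius $\xi N+d/2$. Since $mn\le4d$, their number is at most
$$(2\xi N+d)^d/d!\le\bigl(e(8\xi\rho+1)\bigr)^d.$$

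For a lower bound on $|\Sigma|$, consider the $d$ moves with $k=i+1$ and $l=j+1$. They are linearly independent, and each cell is decreased by at most two of them. Applying each to $T^*$ between $0$ and $\lfloor E_*/2\rfloor$ times shows that $|\Sigma|\ge(a\rho/2)^d$. Thus $1-q\le\bigl(2e(8\xi+\eta)/a\bigr)^d\le\frac12$ for small $\eta$. ∎

### 4.3. The Volume Test

**Theorem 2.** *For all margins, each of the following can be approximated to within a factor $1\pm\epsilon$, with probability at least $\frac34$, in time polynomial in $N$, $1/\epsilon$ and the length of the input:*

*(a) $\omega\{T:\mu(T)\ge\mu(T^\circ)\}$, for any table $T^\circ$ with $p\le\frac12$;*

*(b) $\omega\{T:\chi^2(T)\le t\}$, for any rational $t\ge d/E_*$.*

In particular, if every expected count is at least one, part (b) covers every $t$ that is at least the number of degrees of freedom.

*Proof.* Take $\nu=\omega$. This is the distribution $\pi_1$ in the proof of Theorem 1, so we can sample it as required.

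For (a), take $H=-\sum\ln T_{ij}!$. Lemma 5(a) applies with $\beta=\theta$, and $\pi_1(S)=\mu(S)\ge1-p\ge\frac12$. Apply Lemma 6 with $\delta=\frac12$.

For (b), the case $m=n=2$ is handled by enumeration. Otherwise $mn\le3d$, so (10) gives $t-\chi^2(T^*)\ge d/(4E_*)$. Take $H=-(8E_*\ln N)\chi^2$, which is polynomially bounded, and let $S=\{\chi^2\le t\}$. Every $\pi_\theta$ is covered by Lemma 5(b). Each table outside $S$ has $\pi_1$-probability at most $N^{-2d}\pi_1(T^*)$, and $|\Sigma|\le N^d$. Hence $\pi_1(S)\ge1-N^{-d}\ge\frac12$, and Lemma 6 applies again. ∎

## 5. HARDNESS

Our first reduction shows that Theorem 1 cannot be extended to all tables. Here, *approximating* a quantity means finding it to within a factor 2, with probability at least $\frac34$, in time polynomial in $N$. We use the theorem of Sly [15] that, unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial randomized approximation scheme for the number of independent sets in graphs of maximum degree 6. By taking disjoint copies of a graph, the same holds for approximation within a factor 2.

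**Theorem 3.** *Fix $a>0$. Unless $\mathrm{NP}=\mathrm{RP}$, the level $p$ cannot be approximated on the class of tables with $q\ge\exp(-N^a)$.*

*Proof.* Take a graph of maximum degree at most 6, which we may assume has no isolated vertices. Label its vertices and edges with the distinct integers $1,\dots,h$. Put $b=4h^8$ and $\phi(l)=\sum_{k=0}^7l^kb^{k+1}$. The margins are as follows.

1. Each edge $l$ has two *light* columns of sum $\phi(l)$ and one *heavy* column of sum $\phi(l)+1$.
2. Each vertex $v$ has a light column of sum $\phi(v)$ and a heavy column of sum $\phi(v)+\deg v$.
3. Each vertex $v$ has a row of sum $\phi(v)+\deg v+\sum_{l\ni v}\phi(l)$. One further row takes the remainder of the total.

Call a table *packed* if every column has just one nonzero entry. We have $\prod_iT_{ij}!\le c_j!$, with equality exactly for such columns. So if packed tables exist, they are precisely the least probable tables.

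No carries occur in base $b$ when column sums are added. In a packed table, the labels of the columns used by row $v$ therefore agree with the labels of $v$ and its edges in number (at most 7) and in their first seven power sums. By Newton's identities, they are the same labels. The last digit leaves two possibilities. Either row $v$ takes its own heavy column and only light edge columns, or it takes its own light column and only heavy edge columns.

Each edge has one heavy column, so the vertices of the second kind form an independent set. Conversely, for each independent set there are exactly two ways to distribute the columns of each edge, with unused columns going to the last row. The empty set gives an explicit packed table $T^\circ$. For this table,
$$p=\mu(T^\circ)\cdot2^{\#\text{edges}}\cdot\#\{\text{independent sets}\}.$$

Finally, $N$ is polynomial in $h$, and $q\ge1/|\Sigma|\ge N^{-3h^2}$. Multiplying $T^\circ$ by a positive integer preserves the displayed identity. A polynomially large multiplier makes $3h^2\ln N\le N^a$. ∎

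Our second reduction shows that Theorem 1 depends on the choice of statistic.

**Theorem 4.** *Unless $\mathrm{NP}=\mathrm{RP}$, the level $\mu\{\chi^2\ge\chi^2(T^\circ)\}$ of Pearson's exact test cannot be approximated, even on the class of tables with $\omega\{\chi^2\ge\chi^2(T^\circ)\}\ge\frac12$.*

*Proof.* Given positive integers in unary with sum $s=hb$, it is NP-hard to decide whether they can be packed into $h$ groups of sum $b$, since this includes 3-Partition [8]. Put
$$L=32bs,\qquad J_0=hL^2,\qquad k=8J_0,\qquad N_0=s+kL,\qquad M=N_0^4.$$
The *small* lines are $h$ rows of sum $b$ and one column for each given integer. Add $k$ *medium* rows and $k$ medium columns, each of sum $L$. Add one *large* row and one large column, each of sum $M$.

We have $\chi^2/N=\sum T_{ij}^2/(r_ic_j)-1$. Let $\Phi_1$ be the part of this sum from cells whose two lines are small, and $\Phi_2$ the part from cells whose two lines are medium. The large corner contributes between $1-2N_0/M$ and 1. The other cells in large lines contribute at most $2N_0/M$, and the remaining cells at most $2s/L$. Hence
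$$\bigl|\chi^2/N-\Phi_1-\Phi_2\bigr|\le1/(8b).\tag{11}$$
If $J$ is the total of the medium block, then $J/L^2\le\Phi_2\le J^2/L^2$.

Let $T^\circ$ have $h-1$ entries $L$ and one entry $L(1-1/(4b))$ on the diagonal of the medium block, with all its other units in the large lines. For this table,
$$h-\frac1{2b}\le\Phi_1+\Phi_2\le h-\frac1{4b}.$$
Let $S=\{\chi^2\ge\chi^2(T^\circ)\}$. By (11), $S$ contains every table with $\Phi_1+\Phi_2\ge h$, and every table in $S$ has $\Phi_1+\Phi_2\ge h-3/(4b)$.

If a packing exists, it appears as the small block with $\mu$-probability at least $N^{-s}$, and then $\Phi_1=h$. So $\mu(S)\ge N^{-s}$.

Suppose no packing exists. A small column $j$ contributes at most $\max_iT_{ij}/b$ to $\Phi_1$, where $i$ runs over small rows. Some small column does not lie wholly in one small row, so $\Phi_1\le h-1/b$. Every table in $S$ then has $\Phi_2\ge1/(4b)$, and hence $J\ge16s$. A union bound over sets of $16s$ subjects in medium rows gives
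$$\mu(S)\le\bigl((kL)^2/N\bigr)^{16s}\le N^{-8s}.$$
An approximation of $\mu(S)$ therefore decides the packing problem.

It remains to show that $\omega(S)\ge\frac12$. In a table with $J<2J_0$, at least $k-J-s\ge k/2$ medium rows have a unit in the large column, and likewise for medium columns. So at least $k^2/4$ moves through the large corner increase $J$ by one. Each resulting table arises in at most $J+1\le k/4$ ways. The number of tables with a given $J$ is therefore nondecreasing for $0\le J\le2J_0$. It follows that at least half of all tables have $J\ge J_0$. These have $\Phi_2\ge h$ and lie in $S$. ∎

## 6. CONCLUDING REMARKS

The walk that was introduced to sample contingency tables can also compute their significance levels, however small. For Fisher's test it does so for all margins, unless the observed table is extreme even under the uniform distribution, and in that range the problem is NP-hard.

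The polynomials above have very large degree, and we have not tried to obtain practical bounds. Three questions remain. We do not know whether the running time can be made polynomial in $m$, $n$ and $\log N$. Theorem 2(b) says little when some expected counts are far below one. The tables in Theorem 4 also have very small expected counts, so Pearson's test may yet be tractable below the uniform median when every expected count is at least one.
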